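\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usetikzlibrary{automata}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\autb}{\mathcal{B}}
\newcommand{\clocks}{\mathcal{X}}
\newcommand{\finwords}{T\Sigma^*}
\newcommand{\infwords}{T\Sigma^\omega}
\newcommand{\unknown}{\mathord{?}}
\newcommand{\tail}{\mathrm{tail}}

\title{Timed Monitorability with One Reduction and One Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Monitoring a specification is worthwhile only if a finite execution can reveal whether it is satisfied.
Strong and weak monitorability make this requirement precise.
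Grosen, Kauffman, Larsen, and Zimmermann proved that both are undecidable for nondeterministic timed B\"uchi automata and decidable for deterministic timed Muller automata.

We give shorter proofs of both halves of this result.
For undecidability, one reduction that adds two locations replaces the three constructions of the original proof.
The automaton it produces either has a positive verdict on every observation or has a conclusive verdict on none.
For decidability, we read the verdicts off the region graph.
The only results we import are two classical ones of Alur and Dill: the undecidability of universality and the region construction.
\end{abstract}

\section{Introduction}

An online monitor sees a finite part of an execution, while its specification speaks about infinite executions.
It reports $\top$ once the specification holds however the execution goes on, $\bot$ once the specification fails however the execution goes on, and $\unknown$ until one of these happens.
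For some specifications, neither ever does.

Consider a controller for a pressure vessel.
The requirement ``the valve closes within three seconds of each alarm'' can be refuted after any history, by an alarm that is ignored for four seconds.
The requirement ``the sensor reports infinitely often'' can never be confirmed or refuted.
Between the two lies ``if the first event is a calibration, then the sensor reports infinitely often'', which is either confirmed by the first event or stays open forever.
A property is \emph{strongly monitorable} if every finite execution has an extension with verdict $\top$ or $\bot$, and \emph{weakly monitorable} if some finite execution has such a verdict.
Thus, the first requirement is strongly monitorable, the second is not even weakly monitorable, and the third is only weakly monitorable.

Grosen, Kauffman, Larsen, and Zimmermann~\cite{GKLZ25} studied whether these cases can be told apart algorithmically for real-time properties (see Section~\ref{sec:related} for the background).
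Their main result is that strong and weak monitorability are undecidable for nondeterministic timed B\"uchi automata (TBA) and decidable for deterministic timed Muller automata (DTMA).
Both statements also hold if monitoring starts from a given observation with rational timepoints.

\paragraph{Our Contribution}
We reprove this result in full, with the same definitions.
The statements are those of Grosen et al., and our contribution is to simplify their proofs.

The undecidability proof in~\cite{GKLZ25} has three constructions.
One reduces universality over finite words to strong monitorability.
A second reduces universality over infinite words to the existence of a prefix with verdict $\top$.
A third, which doubles the automaton, reduces that problem to weak monitorability.
We show that a variant of the second construction does the work of all three.
Given a TBA $\aut$ and a fresh letter $\#$, consider the property
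\begin{center}
``$\#$ occurs infinitely often, or $\aut$ accepts what follows the last $\#$.''
\end{center}
If $\aut$ is universal, then every word has this property.
If $\aut$ rejects some word $\mu$, then after any prefix we can still violate the property, by continuing with $\#$ and $\mu$, and we can still satisfy it, by repeating $\#$ forever.
So the verdict is constantly $\top$ in the first case and constantly $\unknown$ in the second.
This gap takes care of strong and weak monitorability at once, and also of the undecidable step-bounded variants in~\cite{GKLZ25}.

The decidability proof in~\cite{GKLZ25} uses the complement automaton, the internals of a translation from Muller to B\"uchi automata, and three zone-based algorithms from~\cite{GKLZ22}.
We keep its idea of viewing monitorability as reachability of a conclusive state, but need none of these tools.
The verdict of a DTMA depends only on the region of its current state, so the definition of monitorability translates directly into a question about a finite graph.

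\section{Preliminaries}
\label{sec:prelims}

We use the definitions of~\cite{GKLZ25}.
A \emph{timed word} over a finite nonempty alphabet $\Sigma$ is a finite or infinite sequence $(a_1,\tau_1)(a_2,\tau_2)\cdots$ of letters $a_i\in\Sigma$ and real timepoints $0\le\tau_1\le\tau_2\le\cdots$.
Its \emph{delays} are $d_i=\tau_i-\tau_{i-1}$, where $\tau_0=0$.
Time is not required to diverge (but see Remark~\ref{rem:divergence}), so every sequence of letters and nonnegative delays describes a timed word.
We write $\finwords$ for the finite timed words and $\infwords$ for the infinite ones.

For finite $\rho$, let $\tau(\rho)$ be its last timepoint, with $\tau(\varepsilon)=0$ for the empty word.
For $t\ge\tau(\rho)$, the word $\rho\cdot_t\mu$ consists of $\rho$ followed by $\mu$, with $t$ added to each timepoint of $\mu$.
We abbreviate $\rho\cdot_{\tau(\rho)}\mu$ by $\rho\cdot\mu$.

\paragraph{Timed Automata}
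A timed automaton over $\Sigma$ has a finite set $Q$ of locations, a set $Q_0\subseteq Q$ of initial locations, a finite set $\clocks$ of clocks, and a finite set $\Delta$ of transitions $(q,q',a,\lambda,g)$.
Here, $q,q'\in Q$, $a\in\Sigma$, $\lambda\subseteq\clocks$, and the guard $g$ is a conjunction of constraints $x\sim n$ with $x\in\clocks$, $n\in\mathbb{N}$, and ${\sim}\in\{<,\le,=,\ge,>\}$.

A \emph{state} is a pair $(q,v)$ with $q\in Q$ and $v\colon\clocks\to\mathbb{R}_{\ge0}$.
It is initial if $q\in Q_0$ and all clocks are zero.
There is a \emph{step} from $(q,v)$ to $(q',v')$ with delay $d\ge 0$ and letter $a$ if, for some transition $(q,q',a,\lambda,g)$, the valuation $v+d$ satisfies $g$ and resetting the clocks in $\lambda$ to zero turns $v+d$ into $v'$.
A \emph{run} over a timed word is a sequence of consecutive steps with the delays and letters of that word.
Runs begin in an initial state unless we name another starting state.

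A TBA comes with a set $F\subseteq Q$, and an infinite run is accepting if it visits $F$ infinitely often.
A timed Muller automaton comes with a family $\mathcal{F}\subseteq 2^Q$, and an infinite run is accepting if the set of locations it visits infinitely often belongs to $\mathcal{F}$.
In both cases, $L(\aut)$ is the set of infinite timed words with an accepting run, and $\aut$ is \emph{universal} if $L(\aut)=\infwords$.
A DTMA is a timed Muller automaton with one initial location in which distinct transitions with the same source and letter have disjoint guards.

\begin{proposition}[{\cite[Section~5]{AD94}}]
\label{prop:universality}
It is undecidable whether a given TBA is universal.
\end{proposition}

Alur and Dill admit only words with positive delays and unbounded timepoints.
Their result transfers to our setting by taking the union with a TBA for all other words.
That TBA guesses either a step with delay zero or a step after which less than one time unit ever passes, and checks its guess with one clock.

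\paragraph{Monitoring}
An \emph{observation} is a pair $(\rho,t)$ with $\rho\in\finwords$ and $t\ge\tau(\rho)$, where $t$ is the current time.
Observations given to an algorithm have rational timepoints.

\begin{definition}[Verdicts]
For a property $\varphi\subseteq\infwords$ and an observation $(\rho,t)$, let
\[
V_\varphi(\rho,t)=
\begin{cases}
\top & \text{if } \rho\cdot_t\mu\in\varphi \text{ for every } \mu\in\infwords,\\
\bot & \text{if } \rho\cdot_t\mu\in\varphi \text{ for no } \mu\in\infwords,\\
\unknown & \text{otherwise,}
\end{cases}
\]
and let $V_\varphi(\rho)=V_\varphi(\rho,\tau(\rho))$.
The verdicts $\top$ and $\bot$ are \emph{conclusive}.
\end{definition}

\paragraph{Monitorability}
The two notions from the introduction are defined relative to what has already been observed.

\begin{definition}[Monitorability]
\label{def:monitorability}
A property $\varphi\subseteq\infwords$ is
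\begin{itemize}
\item \emph{strongly $(\rho,t)$-monitorable} if for every $\rho'\in\finwords$ there is a $\rho''\in\finwords$ such that $V_\varphi(\rho\cdot_t\rho'\cdot\rho'')$ is conclusive, and
\item \emph{weakly $(\rho,t)$-monitorable} if there is a $\rho''\in\finwords$ such that $V_\varphi(\rho\cdot_t\rho'')$ is conclusive.
\end{itemize}
Strong and weak monitorability without further qualification refer to $(\rho,t)=(\varepsilon,0)$.
\end{definition}

\begin{remark}
\label{rem:nonempty}
We may require $\rho'$ and $\rho''$ to be nonempty.
For $\rho''$, this is because the verdict of a finite word, once conclusive, is unchanged by appending events.
For $\rho'$, the case $\rho'=\varepsilon$ only asks for some extension with a conclusive verdict, and the case of any nonempty $\rho'$ supplies one.
\end{remark}

\section{Monitorability for TBA}
\label{sec:tba}

In this section, we prove the undecidability half.
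It rests on a single construction, whose result has the same verdict on all observations.

\begin{lemma}[All or Nothing]
\label{lem:gap}
From a TBA $\aut$ over $\Sigma$ and a letter $\#\notin\Sigma$, one can compute a TBA $\autb$ over $\Sigma\cup\{\#\}$ such that, for every observation $(\rho,t)$ over $\Sigma\cup\{\#\}$,
\[
V_{L(\autb)}(\rho,t)=
\begin{cases}
\top & \text{if $\aut$ is universal,}\\
\unknown & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
We obtain $\autb$ from $\aut$ by adding two locations $r$ and $s$ (see Figure~\ref{fig:reduction}).
The initial locations of $\autb$ are $Q_0\cup\{s\}$ and its accepting locations are $F\cup\{r\}$.
Each of $r$ and $s$ gets the following outgoing transitions, all with the trivial guard:
\begin{itemize}
\item to $r$ on $\#$, and to $s$ on every letter of $\Sigma$, resetting no clock;
\item to every location in $Q_0$ on $\#$, resetting all clocks.
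\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=stealth]
\node[state,initial,initial text={}] (s) at (0,0) {$s$};
\node[state,accepting] (r) at (3,0) {$r$};
\draw[rounded corners] (6,-1.1) rectangle (9.5,1.3);
\node at (9,0.9) {$\aut$};
\node[state,initial above,initial text={}] (q) at (7,0) {$Q_0$};
\path[->]
(s) edge[loop above] node {$\Sigma$} ()
(r) edge[loop above] node {$\#$} ()
(s) edge[bend left=15] node[above] {$\#$} (r)
(r) edge[bend left=15] node[below] {$\Sigma$} (s)
(r) edge node[above,pos=0.4] {$\#$, reset} (q)
(s) edge[bend right=35] node[below] {$\#$, reset} (q);
\end{tikzpicture}
\caption{The TBA $\autb$. The automaton $\aut$ is left unchanged and cannot read $\#$.}
\label{fig:reduction}
\end{figure}

For an infinite word $\nu$ with finitely many $\#$, let $\tail(\nu)\in\infwords$ be its part after the last $\#$, with time measured from that $\#$.
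If there is no $\#$, let $\tail(\nu)=\nu$.
We claim that
\begin{equation}
\label{eq:language}
\nu\in L(\autb)
\quad\Longleftrightarrow\quad
\nu\text{ has infinitely many }\#,\text{ or }\tail(\nu)\in L(\aut).
\end{equation}
Exactly one run of $\autb$ over $\nu$ stays in $\{r,s\}$.
It is in $r$ precisely after each $\#$, so it is accepting if and only if $\nu$ has infinitely many $\#$.
Any other run enters $Q$ in an initial state of $\aut$, and can afterwards neither leave $Q$ nor read $\#$.
Hence, it enters at the last $\#$ (at the start, if there is none) and continues as a run of $\aut$ over $\tail(\nu)$.
Conversely, every run of $\aut$ over $\tail(\nu)$ arises in this way, by waiting in $\{r,s\}$ for the last $\#$ if there is one.
This proves~\eqref{eq:language}.

If $\aut$ is universal, then so is $\autb$ by~\eqref{eq:language}, and every verdict is $\top$.
Otherwise, pick $\mu\in\infwords\setminus L(\aut)$.
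For every observation $(\rho,t)$, equivalence~\eqref{eq:language} gives
\[
\rho\cdot_t(\#,0)(\#,1)(\#,2)\cdots\in L(\autb)
\qquad\text{and}\qquad
\rho\cdot_t\big((\#,0)\cdot\mu\big)\notin L(\autb),
\]
so the verdict is $\unknown$.
\end{proof}

\begin{theorem}
\label{thm:tba}
For properties given by TBA, strong and weak monitorability are undecidable.
So are strong and weak $(\rho,t)$-monitorability, for every fixed observation $(\rho,t)$.
\end{theorem}

\begin{proof}
We reduce from universality (Proposition~\ref{prop:universality}).
Given $\aut$, we may assume that its alphabet contains the letters of $\rho$, since adding a letter as a copy of an existing one does not affect universality.
Let $\autb$ be as in Lemma~\ref{lem:gap}.
If $\aut$ is universal, then all verdicts are conclusive, so $L(\autb)$ is both strongly and weakly $(\rho,t)$-monitorable.
Otherwise, no verdict is conclusive, so $L(\autb)$ is neither.
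The first claim is the case $(\rho,t)=(\varepsilon,0)$.
\end{proof}

The same two cases yield the undecidability results for step-bounded horizons in~\cite[Section~5]{GKLZ25}.

\begin{corollary}
Fix an observation $(\rho,t)$ and $n\in\mathbb{N}$.
For properties $\varphi$ given by TBA, it is undecidable whether $V_\varphi(\rho\cdot_t\rho')$ is conclusive for some $\rho'$ of length at most $n$.
The same is true with ``equal to $\top$'' in place of ``conclusive''.
\end{corollary}

\section{Monitorability for DTMA}
\label{sec:dtma}

In this section, we prove the decidability half.
Fix a DTMA $\aut$ with acceptance family $\mathcal{F}$.
By sending all missing steps to a fresh rejecting sink, we may assume that every state has exactly one step for each delay and letter.
Then, every word has exactly one run from each state.
For an observation $(\rho,t)$, let $u_{\rho,t}$ be the state obtained from the initial state by reading $\rho$ and then advancing all clocks by $t-\tau(\rho)$.
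It is computable, and has rational clock values, if the timepoints of the observation are rational.

We use the region construction in the following standard form.

\begin{proposition}[{\cite[Section~4]{AD94}, see also~\cite{BFLMOW18}}]
\label{prop:regions}
The states of a timed automaton can be partitioned into finitely many \emph{regions} such that the following hold, where $[u]$ is the region of $u$.
\begin{enumerate}
\item All states of a region have the same location.
\item\label{item:bisim} If some state of a region $R$ has a step into a region $R'$, then every state of $R$ has a step into $R'$, possibly with a different delay. In this case, we write $R\to R'$.
\item The graph $G$ with the regions as vertices and $\to$ as edge relation is computable from the automaton, and so is $[u]$ for each state $u$ with rational clock values.
\end{enumerate}
\end{proposition}

Every run yields a path in $G$.
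Conversely, Item~\ref{item:bisim} lets us follow any path from $[u]$ by a run from $u$, one step at a time.
Hence, for every state $u$:
\begin{equation}
\label{eq:paths}
\text{The finite and infinite paths from $[u]$ are exactly the region sequences of the runs from $u$.}
\end{equation}

\begin{definition}[Settled Regions]
An infinite path in $G$ is \emph{accepting} if the set of locations occurring infinitely often on it belongs to $\mathcal{F}$.
A region is \emph{settled} if all infinite paths starting in it are accepting, or none of them is.
\end{definition}

\begin{lemma}
\label{lem:settled}
The verdict $V_{L(\aut)}(\rho,t)$ is conclusive if and only if $[u_{\rho,t}]$ is settled.
Furthermore, the set of settled regions is computable from $\aut$.
\end{lemma}

\begin{proof}
The run over $\rho\cdot_t\mu$ and the run over $\mu$ from $u_{\rho,t}$ visit the same states once the first letter of $\mu$ has been read.
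So $\rho\cdot_t\mu\in L(\aut)$ if and only if the latter run is accepting.
As $\mu$ ranges over $\infwords$, these runs yield exactly the infinite paths from $[u_{\rho,t}]$, by~\eqref{eq:paths}.
This proves the first claim.

A set $S$ of regions is the set of vertices visited infinitely often by some path from $R$ if and only if $S$ is reachable from $R$ and induces a strongly connected subgraph with at least one edge.
To test whether $R$ is settled, list these finitely many sets $S$ and check whether their sets of locations all belong to $\mathcal{F}$ or all lie outside $\mathcal{F}$.
\end{proof}

\begin{theorem}
\label{thm:dtma}
Given a DTMA $\aut$ and an observation $(\rho,t)$ with rational timepoints, it is decidable whether $L(\aut)$ is strongly $(\rho,t)$-monitorable and whether it is weakly $(\rho,t)$-monitorable.
In particular, strong and weak monitorability are decidable for properties given by DTMA.
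\end{theorem}

\begin{proof}
Let $R_0=[u_{\rho,t}]$, and write $R\to^+R'$ if $G$ has a path with at least one edge from $R$ to $R'$.
By~\eqref{eq:paths}, the regions reached from a state $u$ by reading a nonempty finite word are exactly the $R$ with $[u]\to^+R$.
Hence, by Remark~\ref{rem:nonempty} and Lemma~\ref{lem:settled}, Definition~\ref{def:monitorability} reads as follows.
\begin{itemize}
\item $L(\aut)$ is strongly $(\rho,t)$-monitorable if and only if for every $R'$ with $R_0\to^+R'$ there is a settled $R''$ with $R'\to^+R''$.
\item $L(\aut)$ is weakly $(\rho,t)$-monitorable if and only if there is a settled $R''$ with $R_0\to^+R''$.
\end{itemize}
Both conditions are decidable, as the finite graph $G$, the region $R_0$, and the settled regions are computable.
\end{proof}

\begin{remark}
\label{rem:divergence}
Both theorems remain true if $\infwords$ is restricted to words with unbounded timepoints.
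Section~\ref{sec:tba} needs no change, as the words used there diverge whenever $\mu$ does.
For Theorem~\ref{thm:dtma}, give $\aut$ a new clock $z$ and add to its locations a bit that acceptance ignores.
Steps taken when $z\ge1$ reset $z$ and set the bit, and all other steps clear the bit.
A word then diverges if and only if its run sets the bit infinitely often.
So it suffices to restrict the definition of settled regions to paths on which the bit is set infinitely often, and the proof of Lemma~\ref{lem:settled} to sets $S$ containing a region with the bit set.
\end{remark}

\section{Related Work}
\label{sec:related}

Monitorability goes back to Pnueli and Zaks~\cite{PZ06}, and its strong form to Bauer, Leucker, and Schallhart~\cite{BLS11}.
The weak form was singled out by Chen et al.~\cite{CWWS18} and by Peled and Havelund~\cite{PH19}.

In the untimed setting, universality of finite-word automata has been used to study the hardness of strong monitorability by Bauer~\cite{Bauer10}, by Diekert and Muscholl~\cite{DM12}, and by Diekert, Muscholl, and Walukiewicz~\cite{DMW15}.
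The last of these uses a pair of states that accepts when a fresh letter recurs, as our $r$ and $s$ do.
There, the pair is entered after a rejected prefix, whereas an accepted prefix leads to an accepting sink.
The sink can produce the verdict $\top$ even for a non-universal automaton, which is why that reduction does not cover weak monitorability.
The upper bound in~\cite{DMW15} is a nested reachability test like the one in Theorem~\ref{thm:dtma}, carried out on sets of states.

The closest work is that of Grosen et al.~\cite{GKLZ25}.
For strong monitorability, they adapt the reduction of~\cite{DMW15} to timed automata, and Bollig's lecture notes~\cite[Theorem~6.24]{Bollig26} sketch the same argument.
For weak monitorability, they begin by combining the pair $r,s$ with $\#$-transitions that restart the automaton, a proof they credit as inspired by Rampersad, Shallit, and Xu~\cite{RSX12}.
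We take both ingredients from them.
We attach the restarts to $r$ and $s$ instead of to the locations of $\aut$, which gives the description~\eqref{eq:language} of the language.
The main simplification is the observation that this language never has the verdict $\bot$ and that its verdict does not depend on the observation, so that their other two constructions can be dropped.
Their algorithm for DTMA works with zones, which are the usual choice in implementations.
Ours establishes decidability and is not meant to be efficient.

Amara et al.~\cite{ABFF25,AFBFO26} identify monitorable fragments of timed logics.
They define monitorability by the existence of sound and complete monitors, which differs from the notion considered here.

\section{Conclusion}
\label{sec:conclusion}

We have reproved that strong and weak monitorability are undecidable for TBA and decidable for DTMA.
Nondeterminism lets an automaton guess the last $\#$, which makes its verdicts independent of everything observed so far and ties them to universality.
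Determinism makes the verdict a function of the current region.

Neither argument settles the question of Grosen et al.~\cite{GKLZ25} whether strong monitorability is decidable when TBA for both the property and its complement are given.
Our reduction does not provide an automaton for the complement, and in a nondeterministic automaton an observation no longer leads to a single region.

\begin{thebibliography}{99}

\bibitem{AD94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
\emph{Theoretical Computer Science}, 126(2):183--235, 1994.

\bibitem{ABFF25}
M.~Amara, G.~Bernardi, M.~A. Foughali, and A.~Francalanza.
A theory of (linear-time) timed monitors.
In \emph{ECOOP 2025}, LIPIcs 333, article~1, 2025.

\bibitem{AFBFO26}
M.~Amara, M.~A. Foughali, G.~Bernardi, A.~Francalanza, and N.~Ordo\~no Wallig.
On the monitorability of linear-time timed logics.
arXiv:2611.25276, 2026.

\bibitem{Bauer10}
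A.~Bauer.
Monitorability of $\omega$-regular languages.
arXiv:1006.3638, 2010.

\bibitem{BLS11}
A.~Bauer, M.~Leucker, and C.~Schallhart.
Runtime verification for LTL and TLTL.
\emph{ACM Transactions on Software Engineering and Methodology}, 20(4), 2011.

\bibitem{Bollig26}
B.~Bollig.
Runtime verification: Monitoring, knowledge, and uncertainty (lecture notes).
arXiv:2604.26753, 2026.

\bibitem{BFLMOW18}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, J.~Ouaknine, and J.~Worrell.
Model checking real-time systems.
In \emph{Handbook of Model Checking}. Springer, 2018.

\bibitem{CWWS18}
Z.~Chen, Y.~Wu, O.~Wei, and B.~Sheng.
Deciding weak monitorability for runtime verification.
In \emph{ICSE 2018, Companion Proceedings}, 2018.

\bibitem{DM12}
V.~Diekert and A.~Muscholl.
On distributed monitoring of asynchronous systems.
In \emph{WoLLIC 2012}. arXiv:1208.2125.

\bibitem{DMW15}
V.~Diekert, A.~Muscholl, and I.~Walukiewicz.
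A note on monitors and B\"uchi automata.
In \emph{ICTAC 2015}. arXiv:1507.01020.

\bibitem{GKLZ22}
T.~M. Grosen, S.~Kauffman, K.~G. Larsen, and M.~Zimmermann.
Monitoring timed properties (revisited).
In \emph{FORMATS 2022}. Springer, 2022.

\bibitem{GKLZ25}
T.~M. Grosen, S.~Kauffman, K.~G. Larsen, and M.~Zimmermann.
Time for timed monitorability.
In \emph{CONCUR 2025}, LIPIcs 348, article~19, 2025. arXiv:2504.10008.

\bibitem{PH19}
D.~Peled and K.~Havelund.
Refining the safety--liveness classification of temporal properties according to monitorability.
In \emph{Models, Mindsets, Meta}, LNCS 11200. Springer, 2019.

\bibitem{PZ06}
A.~Pnueli and A.~Zaks.
PSL model checking and run-time verification via testers.
In \emph{FM 2006}, LNCS 4085. Springer, 2006.

\bibitem{RSX12}
N.~Rampersad, J.~Shallit, and Z.~Xu.
The computational complexity of universality problems for prefixes, suffixes, factors, and subwords of regular languages.
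\emph{Fundamenta Informaticae}, 116, 2012. arXiv:0907.0159.

\end{thebibliography}

\end{document}
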